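\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eff}{\tilde{\ell}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Validity of Post-Lasso Inference for the Cox Model with Interval-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Li and Weng that, in the Cox model with interval-censored data, a truncated Gaussian pivot is asymptotically uniform under local alternatives, given the model and signs chosen by the lasso. The main step is an expansion of the score at the lasso estimator, which we obtain from an algebraic identity for the likelihood ratio. The proof uses no profile likelihood theory and no cube-root rate. It does not require the estimated cumulative hazard to be bounded, uniformly consistent or differentiable in the regression parameter. The same argument covers the pivot computed with an estimated information matrix.
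\end{abstract}

\section{Introduction}

Covariates are often chosen by the lasso \citep{tib96} and then tested on the same data, which invalidates classical $p$-values and confidence intervals. The conditional approach to this problem asks for inference that is valid given the selected model and the signs of the selected coefficients. \citet{lee16} achieved this exactly in Gaussian linear regression. \citet{taylor18} proposed versions for generalized linear models and for the Cox model under right censoring, with a heuristic justification.

\citet{zlw} treated failure times that are only known to lie between two inspections. Their main result, Theorem 3 of that paper, states that the resulting pivot is asymptotically uniform under local alternatives, whether or not the selected model contains all the signals. The difficulty is that no partial likelihood removes the baseline hazard, so the score must be expanded at a nonparametric estimator. To do this they adapt arguments of \citet{li20} and \citet{zeng16,zeng17}. These give in turn the root-$n$ consistency of a restricted estimator, the uniform consistency of the estimated cumulative hazard, the convergence of its derivative in the regression parameter, a cube-root rate, and second-order expansions in the hazard. Among later works, \citet{perry26} study randomized selection for parametric M-estimators, with the score expansion as a hypothesis, and \citet{shen26} study generalized linear models. We know of no other proof for interval-censored data.

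In this paper we prove the theorem without any of those intermediate results. There are three simplifications. First, a pointwise identity replaces the Taylor expansion in the hazard. Second, the single inequality saying that the estimator fits at least as well as the truth controls the remainder in that identity, even where the estimated hazard is very large or an estimated interval probability is very small. Third, we work with the lasso estimator itself and pass to the local alternative once, for one statistic. The outside results we use are textbook facts on Donsker classes, contiguity and log-concavity, and they are stated in Section \ref{sec:order}.

Several ingredients are borrowed. The perturbation of the estimated hazard by a function of itself is due to \citet{huang96}; see also \citet{murphy00}. The expectation of our identity is the familiar product formula for the bias of an estimated efficient score \citep[Chapter 25]{murphy00,vdv98}; we apply it under the empirical measure. Rates are derived from likelihood inequalities throughout \citet{geer00}, and localization by concavity is as in \citet{hjort93}. Our description of the selection event is that of \citet{lee16}, in a form close to Lemma 4 of \citet{perry26}. The passage to the limit by continuous mapping follows \citet{tib18}.

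Section \ref{sec:review} recalls the Gaussian pivot, and Section \ref{sec:method} describes the model and the procedure. Section \ref{sec:results} explains the idea of the proof and states the results. Section \ref{sec:disc} is a brief discussion, and the appendix contains the proofs.

We use the following notation. Subscripts $M$ and $-M$ select the coordinates in a set $M\subset\{1,\dots,p\}$ and in its complement. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_P$ for the $L_2(P)$ norm, $u^{\pm}=\max(\pm u,0)$, and $\rightsquigarrow$ for convergence in distribution. The empirical measure is $\Pn$. If $f$ depends on an estimator, then $Pf$ is the integral over a new observation with the estimator held fixed. The constants implicit in $\lesssim$ and $O(\cdot)$ do not depend on $n$, on the parameter values or on the observation.

\section{Review of Post-Selection Conditional Inference}
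\label{sec:review}

Fix a matrix $A$ and a vector $\gamma\ne0$. For a positive definite $\Sigma$ and a point $x$ with $Ax<b$, put $c=\Sigma\gamma/(\gamma^\top\Sigma\gamma)$ and
\begin{equation}\label{eq:Pi}
\mathcal V^{\pm}=\gamma^\top x\pm\min_j\frac{(b-Ax)_j}{(Ac)_j^{\pm}},\qquad
\Pi(x;\mu,\Sigma,b)=F^{\mathcal V^-,\mathcal V^+}_{\gamma^\top\mu,\,\gamma^\top\Sigma\gamma}(\gamma^\top x).
\end{equation}
Here a positive number divided by zero is $\infty$, and $F^{u,v}_{m,\sigma^2}$ is the distribution function of $N(m,\sigma^2)$ conditioned to lie in $[u,v]$. The values of $\Pi$ outside $\{Ax<b\}$ will not matter. Substituting $x=z+c\gamma^\top x$ shows that $\mathcal V^\pm$ depend on $x$ only through $z$, and that they are the truncation limits of \citet{lee16}. Theorem 5.2 of that paper states that
\begin{equation}\label{eq:lee}
\Pi(Z;\mu,\Sigma,b)\mid\{AZ<b\}\sim Unif(0,1)\qquad\text{if }Z\sim N(\mu,\Sigma).
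\end{equation}
Indeed, $\gamma^\top Z$ is independent of $Z-c\gamma^\top Z$, and given the latter the constraint confines $\gamma^\top Z$ to $(\mathcal V^-,\mathcal V^+)$.

By \eqref{eq:Pi}, the limits $\mathcal V^\pm$ are continuous as maps into $[-\infty,\infty]$ and satisfy $\mathcal V^-<\gamma^\top x<\mathcal V^+$. Hence $\Pi$ is jointly continuous in $(x,\mu,\Sigma,b)$ wherever $Ax<b$.

\section{Methodology}
\label{sec:method}

\subsection{Set-up}

Each of $n$ independent subjects has a covariate vector $X\in\R^p$, with $p$ fixed, a failure time $T$, and a random number $K\ge1$ of inspection times $U=(U_1<\dots<U_K)$. Given $X$, the time $T$ is independent of $(K,U)$ and has cumulative hazard $w\Lambda(t)$, where $w=e^{\beta^\top X}$. Set $U_0=0$ and $U_{K+1}=\infty$. We observe $(X,K,U)$ and the interval $(L,R]=(U_k,U_{k+1}]$ that contains $T$. The inspection times lie in an interval $[\zeta,\tau]\subset(0,\infty)$. The parameter $\Lambda$ is a nondecreasing function from $[\zeta,\tau]$ to $[0,\infty]$, extended by $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$.

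For a function $f$ of time, which may also depend on $X$, write
\[
[f]=f(L)-f(R),\qquad [f]_k=f(U_k)-f(U_{k+1}).
\]
The likelihood of one subject is $q_{\beta,\Lambda}=[e^{-w\Lambda}]$, and $\ell(\beta,\Lambda)=\log q_{\beta,\Lambda}$. The score for $\beta$ and the score along the path $\Lambda+\epsilon H$ are
\[
\ell_\beta(\beta,\Lambda)=-\frac{[wX\Lambda e^{-w\Lambda}]}{q_{\beta,\Lambda}},\qquad
\dot\ell_\Lambda(\beta,\Lambda)(H)=-\frac{[wHe^{-w\Lambda}]}{q_{\beta,\Lambda}},
\]
where any product containing $e^{-w\Lambda}$ is zero when $\Lambda=\infty$.

Let $\Lambda^*$ be the true baseline, and let $P$ be the law of one observation at $(0,\Lambda^*)$. Put $q^*=q_{0,\Lambda^*}$ and $\ell_\beta^*=\ell_\beta(0,\Lambda^*)$. Under $P$, the $k$th interval is observed with conditional probability $q_k^*=[e^{-\Lambda^*}]_k$. Therefore
\begin{equation}\label{eq:tele}
E\Big(\frac{[f]}{q^*}\Bigm|X,K,U\Big)=\sum_{k=0}^K[f]_k=f(0)-f(\infty),\qquad
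E\Big(\frac{|[f]|}{q^*}\Bigm|X,K,U\Big)=\sum_{k=0}^K|[f]_k|.
\end{equation}

As in \citet[Section 4.1]{zlw}, the nuisance scores are the functions $\dot\ell_\Lambda(0,\Lambda^*)(H)$ with $H(t)=\int_0^th\,d\Lambda^*$ and $h$ bounded. A least favorable direction is a bounded $\R^p$-valued function $h^*$ for which, with $H^*(t)=\int_0^th^*d\Lambda^*$,
\[
\eff=\ell_\beta^*-\dot\ell_\Lambda(0,\Lambda^*)(H^*)
\]
is orthogonal in $L_2(P)$ to all nuisance scores. Then $\eff$ is the efficient score, and the efficient information is $\I=P\eff\eff^\top=P\eff\ell_\beta^{*\top}$.

\subsection{Post-lasso conditional inference}

The lasso estimator $(\hat\beta,\hat\Lambda)$ is any maximizer of $\Pn\ell(\beta,\Lambda)-\lambda\|\beta\|_1/n$. For a nonempty set $M$ and a sign vector $s_M$, the selection event is
\[
E_n=\{\hat\beta_{-M}=0,\ \operatorname{sign}(\hat\beta_M)=s_M\}.
\]
The data are generated under the local alternative $(\beta_n^*,\Lambda^*)$, where $\beta_n^*=n^{-1/2}\theta^*$. Put $C_n=\lambda/n^{1/2}$ and $\Sigma=\I_{M,M}^{-1}$, and let $\hat I_n/n$ be an estimator of $\I$. The target and the scaled one-step estimator are
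\[
\widetilde\theta^M=\theta_M^*+\Sigma\,\I_{M,-M}\theta_{-M}^*,\qquad
\overline\theta^M=n^{1/2}\hat\beta_M+C_n\{(\hat I_n/n)_{M,M}\}^{-1}s_M .
\]
The second formula agrees on $E_n$ with the definition in \citet{zlw}, and only the values on $E_n$ are relevant. With $A=-\diag(s_M)$ and $b_n=C_nA\Sigma s_M$, the assertion to be proved is
\begin{equation}\label{eq:pivot}
\Pi(\overline\theta^M;\widetilde\theta^M,\Sigma,b_n)\mid E_n\ \rightsquigarrow\ Unif(0,1)\qquad\text{under }(\beta_n^*,\Lambda^*).
\end{equation}

\section{Asymptotic Results}
\label{sec:results}

\subsection{Idea of proof}

Consider the statistic
\[
V_n=n^{1/2}\{\Pn\ell_\beta(\hat\beta,\hat\Lambda)+\I\hat\beta\}.
\]
The Karush--Kuhn--Tucker (KKT) conditions say that $n^{1/2}\hat\beta$ exactly solves a quadratic lasso problem with data $V_n$. Thus \eqref{eq:pivot} reduces to \eqref{eq:lee} once we show that
\begin{equation}\label{eq:exp}
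V_n=n^{1/2}\Pn\eff+o_P(1)\qquad\text{under }P.
\end{equation}

To obtain \eqref{eq:exp}, let $r$ be the likelihood ratio of the estimator to $(0,\Lambda^*)$. Let $\psi$ be a version of the efficient score at the estimator, chosen so that $\Pn\psi=\Pn\ell_\beta(\hat\beta,\hat\Lambda)$. We use the identity
\begin{equation}\label{eq:id}
\psi=\eff+(\psi r-\eff)-\eff\,(r-1)-(\psi-\eff)(r-1).
\end{equation}
The second term on the right has mean zero, because $\psi$ is a score. The mean of $\eff\,(r-1)$ is close to $\I\hat\beta$, because at $\beta=0$ the model is linear in $e^{-\Lambda}$. The last term is a product of two errors, so a rate of $o_P(n^{-1/4})$ for each is enough. The Donsker property alone gives this rate.

\subsection{Results for the Cox model with interval-censored data}

The first three conditions are those of \citet{zlw}.

\begin{condition}\label{c:sel}
Under $(\beta_n^*,\Lambda^*)$, the probability of $E_n$ has a positive lower limit.
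\end{condition}

\begin{condition}\label{c:lam}
$C_n\to C$ for some $C\in[0,\infty)$.
\end{condition}

\begin{condition}\label{c:inf}
$\hat I_n/n\to\I$ in probability under $P$.
\end{condition}

\begin{condition}\label{c:reg}
The vector $X$ is bounded, and consecutive inspection times are at least $\eta>0$ apart. On $[\zeta,\tau]$, the function $\Lambda^*$ is positive, finite, continuous and strictly increasing.
\end{condition}

\begin{condition}\label{c:lfd}
A least favorable direction $h^*$ exists, and $\I$ is nonsingular.
\end{condition}

\citet{zlw} state their theorem under Conditions C1--C4 of \citet{li20}; see also \citet[Conditions 2--4]{pak24}. Condition \ref{c:reg} is a part of these. They further require that $\operatorname{cov}(X)$ be nonsingular, that the supports of the inspection times fill $[\zeta,\tau]$, and that $\Lambda^*$ and the conditional densities of consecutive inspection times be smooth.

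Condition \ref{c:lfd} is also in force in \citet{zlw}. They define the efficient score through $h^*$, assume its existence in their Theorem 1, and rely on \citet{zeng16} for it under interval censoring. Their pivot and its Gaussian limit presuppose nonsingular information. We list the condition explicitly because a literal reading of C1--C4 does not imply it: the design $K=1$, $X=U_1$ has $\I=0$, and the pivot is then undefined. Lemma \ref{lem:lfd} below derives it directly from the usual smoothness and positivity assumptions. We make no claim for designs in which it fails, and the original proof does not apply to them either.

Our first result is not specific to the Cox model.

\begin{theorem}\label{thm:gen}
Consider a model, with or without a nuisance parameter $\Lambda$, whose log likelihood is differentiable in $\beta$. Suppose that for $\Lambda=\Lambda^*$ it is differentiable in quadratic mean at $\beta=0$, and that it has efficient score $\eff$ and nonsingular efficient information $\I$. If Conditions \ref{c:sel}--\ref{c:inf} and the expansion \eqref{eq:exp} hold, then so does \eqref{eq:pivot}. This remains true if $\Sigma$ is replaced in the last two arguments of $\Pi$ by a symmetric estimator that is consistent under $P$.
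\end{theorem}

\begin{lemma}\label{lem:exp}
In the Cox model with interval-censored data, Conditions \ref{c:reg} and \ref{c:lfd} imply \eqref{eq:exp} for every sequence of tuning parameters $\lambda\ge0$.
\end{lemma}

Under Condition \ref{c:reg}, the probabilities $q_k^*$ are bounded away from zero. Near $\beta=0$ the map $\beta\mapsto(q_{\beta,\Lambda^*}/q^*)^{1/2}$ therefore has bounded second derivatives, and the model is differentiable in quadratic mean. Theorem \ref{thm:gen} and Lemma \ref{lem:exp} thus give the main theorem.

\begin{theorem}[\citealp{zlw}, Theorem 3]\label{thm:main}
In the Cox model with interval-censored data, Conditions \ref{c:sel}--\ref{c:lfd} imply that, under $(\beta_n^*,\Lambda^*)$,
\[
F^{\mathcal V^-,\mathcal V^+}_{\gamma^\top\widetilde\theta^M,\,\gamma^\top\I_{M,M}^{-1}\gamma}(\gamma^\top\overline\theta^M)\Bigm|E_n\ \rightsquigarrow\ Unif(0,1).
\]
\end{theorem}

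No assumption is made on $\theta_{-M}^*$, and $C=0$ is allowed. The maximization in $\beta$ may be over $\R^p$ or over a compact set with $0$ in its interior, since the proof of Lemma \ref{lem:exp} shows in both cases that $\hat\beta\to0$ in probability.

\begin{lemma}\label{lem:lfd}
Condition \ref{c:lfd} follows from Condition \ref{c:reg} if
\begin{enumerate}
\item[(a)] $\operatorname{cov}(X)$ is nonsingular, and $\Lambda^*$ has a continuous positive derivative on $[\zeta,\tau]$;
\item[(b)] given $(X,K)$, each $U_k$ has a density on $[\zeta,\tau]$, each pair $(U_k,U_{k+1})$ with $1\le k<K$ has a density on $\{(u,v)\in[\zeta,\tau]^2:v-u\ge\eta\}$, and these densities are bounded and Lipschitz uniformly in $(X,K)$;
\item[(c)] the inspection intensity $m$, defined by $m(t)\,dt=E\sum_{k=1}^K1(U_k\in dt)$, is positive on $[\zeta,\tau]$.
\end{enumerate}
\end{lemma}

\section{Discussion}
\label{sec:disc}

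The proof takes advantage of the fact that the local alternatives are centered at $\beta=0$. At that point the penalty vanishes, and a change in $\Lambda$ of any size changes the likelihood ratio by a function orthogonal to the efficient score. The smoothness of the inspection process is used only to produce $h^*$. Consistency of $\hat I_n/n$ is a hypothesis of Theorem \ref{thm:main}, as it is in the original, and we have not revisited the particular estimators that \citet{zlw} propose for it.

\section{Appendix}

\subsection{The order of the proofs}
\label{sec:order}

We prove Theorem \ref{thm:gen}, Lemma \ref{lem:exp} and Lemma \ref{lem:lfd} in this order. The three proofs are independent. Besides \eqref{eq:lee}, they use the following standard facts.

\begin{enumerate}
\item[(F1)] If a model is differentiable in quadratic mean at $0$ with score $\ell_\beta^*$, then the laws of the sample under $n^{-1/2}\theta^*$ are contiguous to those under $0$. Under the former, $n^{1/2}\Pn f\rightsquigarrow N(Pf\ell_\beta^{*\top}\theta^*,Pff^\top)$ for every square-integrable $f$ with $Pf=0$ \citep[Theorem 7.2, Examples 6.5 and 6.7]{vdv98}.

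\item[(F2)] For any probability measure $Q$ on the line, the monotone functions with values in $[0,1]$ have $\epsilon$-bracketing entropy $O(1/\epsilon)$ in $L_2(Q)$. A class with bracketing entropy $O(1/\epsilon)$ in $L_2(P)$ is Donsker. If $f_n$ are random elements of a Donsker class, then $(\Pn-P)f_n=O_P(n^{-1/2})$, and this improves to $o_P(n^{-1/2})$ when $Pf_n^2\to0$ in probability \citep[Example 19.11, Theorem 19.5, Lemma 19.24]{vdv98}.

\item[(F3)] A probability measure $Q$ on $\R$ with a log-concave density satisfies $Q(tB_1+(1-t)B_0)\ge Q(B_1)^tQ(B_0)^{1-t}$ for all intervals $B_0,B_1$ and $0<t<1$ \citep{prekopa73}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:gen}}

We work under the local alternative. By (F1) and \eqref{eq:exp}, $V_n\rightsquigarrow N(\I\theta^*,\I)$, and estimators consistent under $P$ remain consistent. Put
\[
Z_n=\Sigma V_{n,M},\qquad W_n=V_{n,-M}-\I_{-M,M}Z_n .
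\]
Then $(Z_n,W_n)\rightsquigarrow(Z,W)$, a nondegenerate Gaussian vector with $Z\sim N(\widetilde\theta^M,\Sigma)$ and $\operatorname{cov}(W,Z)=0$.

The first-order condition for $\hat\beta$ says that $V_n-\I n^{1/2}\hat\beta$ is a subgradient of $C_n\|\cdot\|_1$ at $n^{1/2}\hat\beta$. Hence $n^{1/2}\hat\beta$ is the unique minimizer of the strictly convex function $\frac12\theta^\top\I\theta-V_n^\top\theta+C_n\|\theta\|_1$. On $E_n$, the coordinates in $M$ of this condition give $n^{1/2}\hat\beta_M=Z_n-C_n\Sigma s_M$. The vector $(Z_n-C_n\Sigma s_M,0)$ has signs $s_M$ on $M$ and is the minimizer exactly when
\begin{equation}\label{eq:poly}
AZ_n<b_n\qquad\text{and}\qquad\|W_n+C_n\I_{-M,M}\Sigma s_M\|_\infty\le C_n .
\end{equation}
So $E_n$ is the event \eqref{eq:poly}. On it, $\overline\theta^M$ equals $Z_n+C_n(\{(\hat I_n/n)_{M,M}\}^{-1}-\Sigma)s_M=Z_n+o_P(1)$.

Let $b=CA\Sigma s_M$, and let $D_1$ and $D_2$ be the two events in \eqref{eq:poly} with $(Z,W,b,C)$ in place of $(Z_n,W_n,b_n,C_n)$. Almost surely none of their defining inequalities holds with equality, and $\Pi$ is jointly continuous where $Ax<b$. Write $\Pi_n$ for the pivot, computed with $\Sigma$ or with its estimator. For bounded continuous $\varphi$, the continuous mapping theorem gives
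\[
E\{\varphi(\Pi_n)1_{E_n}\}\longrightarrow E\{\varphi(\Pi(Z;\widetilde\theta^M,\Sigma,b))1_{D_1}1_{D_2}\}
=\Pr(D_1)\Pr(D_2)\int_0^1\varphi(u)\,du .
\]
The equality follows from \eqref{eq:lee} and the independence of $Z$ and $W$. For $\varphi=1$ the limit is positive by Condition \ref{c:sel}. Dividing by it proves \eqref{eq:pivot}. \qed

\begin{remark}
Theorems 1 and 6 of \citet{zlw}, for general semiparametric models and generalized linear models, assume \eqref{eq:exp} for the restricted estimator defined by $\beta_{-M}=0$ and $\Pn\ell_{\beta_M}=\lambda s_M/n$. Their proofs identify $E_n$ with the KKT conditions for that estimator. If $V_n$ is formed from it, those conditions are exactly \eqref{eq:poly}. The proof above then applies as it stands, and the Donsker hypotheses of those two theorems are not needed.
\end{remark}

\subsection{Proof of Lemma \ref{lem:exp}}

\subsubsection{Preliminaries}

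Since $h^*$ is bounded, $H^*=\Gamma(\Lambda^*)$ on $[\zeta,\tau]$ for a bounded Lipschitz function $\Gamma:[0,\infty)\to\R^p$ with $\Gamma(0)=0$. Conversely, since $\Lambda^*(\zeta)>0$, every Lipschitz function of $\Lambda^*$ on $[\zeta,\tau]$ has the form $\int_0^th\,d\Lambda^*$ with $h$ bounded. Such functions are uniformly dense in $C[\zeta,\tau]$, and hence dense in $L_2$ of any finite measure. As $q^*$ is bounded below, the orthogonality defining $\eff$ extends to
\begin{equation}\label{eq:orth}
P(\eff\,[a]/q^*)=0\quad\text{for every bounded measurable function $a$ of time with }a(0)=a(\infty)=0 .
\end{equation}

Restrict $\beta$ to a ball $\|\beta\|\le\rho_0$ on which $1/2\le w\le2$. Put $y=e^{-\Lambda/4}$ and $y^*=e^{-\Lambda^*/4}$. Define the following functions of one observation, indexed by $(\beta,\Lambda)$:
\[
r=\frac{q_{\beta,\Lambda}}{q^*},\qquad
\psi=\frac{[w\{\Gamma(\Lambda)-X\Lambda\}e^{-w\Lambda}]}{q_{\beta,\Lambda}},\qquad
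d=\|\beta\|+|y-y^*|(L)+|y-y^*|(R).
\]
The product $\psi r$ has denominator $q^*$, so it is defined even where $r=0$. By \eqref{eq:tele}, $Pr=1$ and $P(\psi r)=0$.

The functions $e^{-wx}$, $wXxe^{-wx}$ and $w\Gamma(x)e^{-wx}$ have bounded derivatives in $\beta$, and their derivatives in $x\ge0$ are $O(e^{-x/4})$ almost everywhere. They are therefore Lipschitz in $(\beta,e^{-x/4})$. It follows that $r$, $\partial r/\partial\beta$ and $\psi r$ are bounded and satisfy
\begin{equation}\label{eq:lip}
\|f_{\beta,\Lambda}-f_{\beta',\Lambda'}\|\lesssim\|\beta-\beta'\|+|y-y'|(L)+|y-y'|(R).
\end{equation}
At $(0,\Lambda^*)$ they equal $1$, $\ell_\beta^*$ and $\eff$. Hence the five families
\begin{equation}\label{eq:five}
r-1,\qquad(r-1)^2,\qquad\eff\,(r-1),\qquad\psi r-\eff,\qquad d^2
\end{equation}
satisfy \eqref{eq:lip} and are $O(d)$. Take an $\epsilon$-net for $\beta$, and $\epsilon$-brackets for $y$ under the average of the laws of $L$ and $R$. By \eqref{eq:lip}, these yield brackets of size $O(\epsilon)$ for each family. So (F2) shows that for $f$ in \eqref{eq:five}, evaluated at any estimators,
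\begin{equation}\label{eq:ep}
(\Pn-P)f=O_P(n^{-1/2}),\qquad\text{and}\qquad(\Pn-P)f=o_P(n^{-1/2})\ \text{ if }Pd^2=o_P(1).
\end{equation}

\subsubsection{Two deterministic bounds}

By \eqref{eq:orth}, $r_{0,\Lambda}-1=[e^{-\Lambda}-e^{-\Lambda^*}]/q^*$ is orthogonal to $\eff$. Integrating $\partial r/\partial\beta$ along the segment from $0$ to $\beta$ and using \eqref{eq:lip} gives $r_{\beta,\Lambda}-r_{0,\Lambda}=\ell_\beta^{*\top}\beta+O(\|\beta\|d)$. Therefore
\begin{equation}\label{eq:mean}
P\{\eff\,(r-1)\}=\I\beta+O(\|\beta\|Pd).
\end{equation}

Next, by telescoping and \eqref{eq:tele}, $|e^{-w\Lambda}-e^{-\Lambda^*}|\le E(|r-1|\mid X,K,U)$ at each inspection time. Replacing $w$ by $1$ changes the left side by $O(\|\beta\|)$. Moreover $|y-y^*|\le|y^4-y^{*4}|/y^{*3}\lesssim|e^{-\Lambda}-e^{-\Lambda^*}|$ on $[\zeta,\tau]$, while $y=y^*$ at $0$ and $\infty$. This gives the first inequality in
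\[
\|d\|_P\lesssim\|r-1\|_P+\|\beta\|\lesssim\|r-1\|_P+\|\beta\|\,\|d\|_P .
\]
The second follows from \eqref{eq:mean} and the nonsingularity of $\I$. Absorbing the last term, we find a constant $\rho\in(0,\rho_0]$ such that
\begin{equation}\label{eq:coer}
Pd^2\lesssim P(r-1)^2\qquad\text{for all $\Lambda$ and all }\|\beta\|\le\rho .
\end{equation}

\subsubsection{The rate}

Consider first any estimators with $\|\beta\|\le\rho$ and $\Pn\log r\ge0$. Put $\kappa=r-1-\log r$. Then $\Pn\kappa\le\Pn(r-1)=(\Pn-P)(r-1)$, and $(r-1)^2\lesssim\kappa$ because $r$ is bounded. With \eqref{eq:coer}, this yields
\[
Pd^2+\Pn\kappa\lesssim|(\Pn-P)(r-1)|+|(\Pn-P)(r-1)^2| .
\]
The first part of \eqref{eq:ep} now gives $Pd^2=o_P(1)$. The second part, applied to $r-1$, $(r-1)^2$ and $d^2$, then gives
\begin{equation}\label{eq:rate}
Pd^2+\Pn d^2+\Pn\kappa=o_P(n^{-1/2}).
\end{equation}

The lasso estimator satisfies $\Pn\log r\ge\lambda\|\hat\beta\|_1/n\ge0$. When $\|\hat\beta\|>\rho$, replace it by $(t\hat\beta,\hat\Lambda^t(\Lambda^*)^{1-t})$ with $t=\rho/\|\hat\beta\|$. Now $q_{\beta,\Lambda}$ is the mass that the log-concave density $\exp(u-e^u)$ gives to the interval with endpoints $\log\Lambda(L)+\beta^\top X$ and $\log\Lambda(R)+\beta^\top X$. By (F3), the new $\log r$ is at least $t$ times the old one, so $\Pn\log r\ge0$ is preserved. Thus \eqref{eq:rate} holds for the modified estimator, and its first component tends to zero in probability. That component has norm $\rho$ whenever a replacement is made. Hence, with probability tending to one, no replacement is made, and \eqref{eq:rate} holds at $(\hat\beta,\hat\Lambda)$.

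\subsubsection{The remainder}

We claim that wherever $r>0$,
\begin{equation}\label{eq:rem}
\|\psi-\eff\|\,|r-1|\lesssim d^2+\kappa .
\end{equation}
If $r\ge1/2$, then $\psi-\eff=\{(\psi r-\eff)-\eff\,(r-1)\}/r=O(d)$, and \eqref{eq:rem} follows. If $r<1/2$, then $\kappa\ge\log2-1/2>0$, so it is enough to show that $\|\psi\|\lesssim1+\kappa$. Put $x=\Lambda(L)$, $x'=\Lambda(R)$ and $g(u)=w\{\Gamma(u)-Xu\}$. Then $x<x'$ and
\[
\psi=g(x)+\frac{g(x)-g(x')}{e^{w(x'-x)}-1},
\]
where the fraction is zero if $x'=\infty$. Since $g$ is Lipschitz with $g(0)=0$, and $e^u-1\ge u$, we get $\|\psi\|\lesssim1+x$. Finally, $wx\le-\log q_{\beta,\Lambda}=-\log r-\log q^*\lesssim1+\kappa$. This proves \eqref{eq:rem}.

\subsubsection{Conclusion of the proof}

For each coordinate $j$ and all small $|\epsilon|$, the map $x\mapsto x+\epsilon\Gamma_j(x)$ is increasing and fixes $0$ and $\infty$. So $\hat\Lambda+\epsilon\Gamma_j(\hat\Lambda)$ is an admissible parameter, and the log likelihood along this path has derivative zero at $\epsilon=0$. Since $\psi=\ell_\beta-\dot\ell_\Lambda(\Gamma(\Lambda))$, we have $\Pn\psi=\Pn\ell_\beta$ at $(\hat\beta,\hat\Lambda)$.

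Apply $\Pn$ to \eqref{eq:id} at $(\hat\beta,\hat\Lambda)$, noting that $r>0$ at every observation. The last term contributes $o_P(n^{-1/2})$, by \eqref{eq:rem} and \eqref{eq:rate}. In the two middle terms, \eqref{eq:ep} lets us replace $\Pn$ by $P$ at a cost of $o_P(n^{-1/2})$. Using $P(\psi r-\eff)=0$, then \eqref{eq:mean}, and then $\|\beta\|Pd\le Pd^2=o_P(n^{-1/2})$, we obtain
\[
\Pn\ell_\beta(\hat\beta,\hat\Lambda)=\Pn\eff-\I\hat\beta+o_P(n^{-1/2}),
\]
which is \eqref{eq:exp}. \qed

\subsection{Proof of Lemma \ref{lem:lfd}}

We use an integral equation, as do \citet{huang97} and \citet{zeng16}. Note that $K$ is bounded, and that $m$ is continuous and hence bounded below. Extend $a\in L_2[\zeta,\tau]$ by $a(0)=a(\infty)=0$. By \eqref{eq:tele} and Jensen's inequality,
\[
\int a^2\lesssim E\max_{k}a(U_k)^2\le E\Big(\sum_k|[a]_k|\Big)^2\le P([a]/q^*)^2\lesssim\int a^2 .
\]
So the functions $[a]/q^*$ form a closed subspace of $L_2(P)$, which contains the nuisance scores. Write $\ell_\beta^*=X[a_0]/q^*$ with $a_0=-\Lambda^*e^{-\Lambda^*}$. From now on let $[a]/q^*$, with $a$ taking values in $\R^p$, be the projection of $\ell_\beta^*$ onto this subspace.

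Let $\nu$ be Lebesgue measure on $[\zeta,\tau]$ plus unit masses at $0$ and $\infty$. The possible neighbors of an inspection at time $t$ form the set $N_t=\{0,\infty\}\cup\{v\in[\zeta,\tau]:|v-t|\ge\eta\}$. Let $f(t,v\mid X)\,dt\,\nu(dv)$ be the expected number, given $X$, of pairs $(U_k,U_{k\pm1})$ in $dt\times dv$ with $1\le k\le K$. The projection satisfies $E\sum_k[\phi]_k[a-Xa_0]_k/q_k^*=0$ for all $\phi\in L_2[\zeta,\tau]$. Collecting the coefficient of $\phi(t)$ gives, for almost every $t$,
\[
E\int_{N_t}\big\{a(t)-a(v)-X(a_0(t)-a_0(v))\big\}\,\frac{f(t,v\mid X)}{|e^{-\Lambda^*(t)}-e^{-\Lambda^*(v)}|}\,\nu(dv)=0 .
\]
The fraction is bounded and Lipschitz in $t$ on its domain, the symmetric difference of $N_t$ and $N_{t'}$ has $\nu$-measure at most $2|t-t'|$, and the coefficient of $a(t)$ is at least $2m(t)$. Solve the equation for $a(t)$. Since $a$ is integrable, the resulting formula shows that $a$ is bounded. The same formula then shows that $a$ has a Lipschitz version. By (a), $H^*=-ae^{\Lambda^*}$ is a Lipschitz function of $\Lambda^*$ on $[\zeta,\tau]$, so it equals $\int_0^th^*d\Lambda^*$ there for a bounded $h^*$. As $\dot\ell_\Lambda(0,\Lambda^*)(H^*)=[a]/q^*$, this $h^*$ is a least favorable direction.

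Suppose finally that $u^\top\I u=0$. Then $[u^\top Xa_0-u^\top a]_k=0$ for all $k$, almost surely. Telescoping gives $u^\top X=\chi(U_k)$ for $1\le k\le K$, where $\chi=u^\top a/a_0$ is Lipschitz on $[\zeta,\tau]$. Since $U_1$ has a density given $X$, the value $u^\top X$ lies almost surely in the countable set of values whose level sets under $\chi$ have positive length. By (c), these level sets cover almost all of $[\zeta,\tau]$. On each of them $\chi'=0$ almost everywhere, so $\chi$ is constant. Hence $u^\top X$ is constant, and $u=0$ by (a). \qed

\end{document}
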